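# Tight Bounds for Differentially Private Partial Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Set Cover asks for the fewest of $m$ given sets that cover a $\rho$ fraction of $n$ elements. Li, Nguyen and Vullikanti showed that an explicit solution can be published while keeping the elements private. For $m=O(n)$, their $(\epsilon,\delta)$-differentially private algorithm has approximation ratio $O\big(\frac{\log^2m\,\log(1/\delta)}{\epsilon(1-\rho)}\big)$. They asked what is possible for general set systems.

We answer this question with matching upper and lower bounds. Our algorithm runs in polynomial time, satisfies pure differential privacy, and needs no assumption on the set system. For $m=O(n)$ its ratio is $O\big(\frac{\log m}{\epsilon(1-\rho)}\big)$, which is optimal. For fixed $\rho$ and $n\ge m\ln m/\epsilon$, its ratio is $\ln m+O(1)$, and the leading constant is best possible even without privacy, under a standard complexity assumption. More generally, for $\rho$ bounded away from $0$, we determine up to a constant factor how many additional sets privacy requires. The lower bound also holds under approximate differential privacy with small $\delta$. As an application, we improve the known guarantee for private vaccine facility location.

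## 1 Introduction

When a decision is computed from personal data, publishing it may expose the people behind it. Differential privacy (DP) [Dwork et al., 2006] limits this exposure by comparing the behavior of an algorithm on neighboring datasets, which differ in one person.

**Definition 1.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(I)\in E]\le e^\epsilon\Pr[\mathcal A(I')\in E]+\delta$ for all neighbors $I,I'$ and all events $E$. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.

We study covering problems in which the elements are private. Gupta et al. [2010] proved that a private algorithm cannot publish a useful cover of all the elements. Li, Nguyen and Vullikanti [2023] showed that it can publish a useful cover of a $\rho<1$ fraction. Their main theorem gives ratio $O\big(\frac{\log^2m\,\log(1/\delta)}{\epsilon(1-\rho)}\big)$ with probability $1-O(1/m)$, provided that $m=O(n)$. Their lower bound rules out only exact solutions.

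We show that one quantity governs the cost of privacy. Let $\epsilon\in(0,1]$, let $\beta\in(0,1/2]$ be the failure probability, and define

$$q=(1-\rho)n,\qquad M=\min\{m,\epsilon q\},\qquad \Psi(k)=\frac{m}{\epsilon q}\left(k\ln\Big(e+\frac Mk\Big)+\ln\frac1\beta\right).$$

The function $\Psi$ is increasing. We write $\ell=\ln(1/\beta)$ and $\ln^+x=\max\{0,\ln x\}$. Our contributions are as follows.

- We give a polynomial-time $\epsilon$-DP algorithm that, on every instance and with probability $1-\beta$, covers at least $\rho n$ elements using at most
$$\mathrm{OPT}\cdot\ln^+\frac{\rho m}{(1-\rho)\mathrm{OPT}}+O\big(\mathrm{OPT}+\Psi(\mathrm{OPT})\big)$$
sets (Theorem 2.6). The hidden constant is absolute. For $m=O(n)$ and $\beta=1/m$, the ratio is $O\big(\frac{\log m}{\epsilon(1-\rho)}\big)$. This improves the earlier ratio by a factor of $\log m\cdot\log(1/\delta)$, and it has $\delta=0$.

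- Without a limit on running time, $\mathrm{OPT}+1+O(\Psi(\mathrm{OPT}))$ sets suffice (Theorem 2.7). Conversely, $k+\Omega(\min\{\rho m,\Psi(k)\})$ sets are necessary on instances with $\mathrm{OPT}\le k$, even under $(\epsilon,\delta)$-DP with small $\delta$ (Theorem 4.1). Since $m$ sets always suffice, the bounds match whenever $\rho=\Omega(1)$ or $\Psi(k)\le\rho m$. In particular, the ratio must grow linearly with $m/n$, so general set systems admit no polylogarithmic ratio. This resolves the first open problem of Li et al.

- For the vaccine distribution problem with $m=O(n)$ locations, we attain the optimal radius under pure DP while exceeding the facility budget by a factor of $O\big(\frac{\log m}{\epsilon(1-\rho)}\big)$ (Theorem 3.2).

### 1.1 Related Work

Most work on private Set Cover produces an implicit solution: an ordering of the sets, from which each element takes the first set containing it. Gupta et al. [2010] introduced this model and the greedy algorithm based on the exponential mechanism. Ghazi et al. [2024] obtained ratio $O(\log n+\log m/\epsilon)$ under pure DP. Dhulipala and Li [2024] studied a finer neighboring relation, and Kamath et al. [2026] studied fixed-parameter algorithms. An ordering is not charged for sets that nobody takes, so these results do not bound the size of an explicit solution.

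Private linear programming gives explicit fractional covers. For constant accuracy, these violate $\tilde O(\kappa^2/\epsilon)$ constraints [Hsu et al., 2014] or $\tilde O(\kappa^{1.5}/\epsilon)$ constraints [Ene et al., 2026], where $\kappa$ is the optimum for covering everything. Private Maximum Coverage algorithms [Jones et al., 2021; Ghazi et al., 2024] also give up some coverage. To our knowledge, the ratio of Li et al. [2023] was the best one known for meeting the covering requirement while competing with the optimal partial cover.

We use several earlier ideas. Algorithm 1 and its privacy proof are due to Ghazi et al. [2024], who combined the greedy algorithm of Gupta et al. with subsampling. We need a somewhat sharper utility bound for it, against a fractional optimum. Geometrically varying privacy budgets also appear in the Set Cover algorithm of Ghazi et al. From Li et al. we take the repeated use of Maximum Coverage, and the observation that the uncovered elements make an average set useful. Our lower bound is a packing argument in the style of Gupta et al. and of Hardt and Talwar [2010]. The additional ingredients are the grouping of sets into bundles, a repair step that needs a single private choice, and hard instances in which missed elements must be paid for with extra sets.

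### 1.2 Differential Privacy Background

We use the following standard facts [Dwork and Roth, 2014]. Privacy is preserved by post-processing, and privacy parameters add under adaptive composition. Adding $\mathrm{Lap}(1/\epsilon)$ noise to a statistic of sensitivity $1$ is $\epsilon$-DP. If $\mathcal A$ is $(\epsilon,\delta)$-DP and $I,I'$ differ by $w$ insertions and deletions, then

$$\Pr[\mathcal A(I)\in E]\le e^{\epsilon w}\big(\Pr[\mathcal A(I')\in E]+\delta/\epsilon\big).\tag{1}$$

As usual, running times assume exact sampling from the stated distributions.

**Lemma 1.2 (AboveThreshold).** Given queries $f_1,\dots,f_K$ of sensitivity at most $1$, there is an $\epsilon$-DP algorithm that returns an index or $\bot$ and has the following two properties with probability $1-\beta$. If $f_i\ge0$, it returns an index at most $i$. Any returned index $j$ satisfies $f_j\ge-16\ln(2K/\beta)/\epsilon$.

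*Proof.* Let $\alpha=8\ln(2K/\beta)/\epsilon$, and run the AboveThreshold mechanism of Dwork and Roth with threshold $-\alpha$. It adds $\mathrm{Lap}(2/\epsilon)$ noise to the threshold and $\mathrm{Lap}(4/\epsilon)$ noise to each query. With probability $1-\beta$, all the noises have magnitude below $\alpha/2$. ∎

**Lemma 1.3 (Exponential mechanism; McSherry and Talwar, 2007).** Suppose that inserting an element raises each of the scores $g_1,\dots,g_K$ by an amount in $[0,1]$. Choosing $i$ with probability proportional to $e^{\epsilon g_i}$ is $\epsilon$-DP. Each of the bounds

$$g_i\ge\max_jg_j-\frac{\ln K+\ell}{\epsilon},\qquad g_i\ge\bar g-\frac\ell\epsilon$$

holds with probability $1-\beta$, where $\bar g$ is the average score.

*Proof.* An insertion multiplies every weight, and hence the total weight, by a factor in $[1,e^\epsilon]$. This gives privacy. The scores below $y$ have total weight at most $Ke^{\epsilon y}$. The total weight of all scores is at least $e^{\epsilon\max_jg_j}$, and by Jensen's inequality it is at least $Ke^{\epsilon\bar g}$. ∎

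## 2 Differentially Private Partial Set Cover

**Definition 2.1.** An instance consists of a universe $\mathcal U$ of $n$ elements and a list $\mathcal S=(S_1,\dots,S_m)$ of sets whose union is $\mathcal U$. For $\rho\in(0,1)$, a *$\rho$-cover* is a set $F\subseteq[m]$ with $|\bigcup_{i\in F}S_i|\ge\rho n$. The minimum size of a $\rho$-cover is $\mathrm{OPT}$.

We use the privacy model of Li et al. Two instances are neighbors if one arises from the other by deleting an element from the universe and from all the sets. The parameters $m$ and $\rho$ are public, while $n$ is private. Utility statements assume $n\ge1$.

For $N\le m$, fix a partition of $[m]$ into $N$ groups of size at most $\lceil m/N\rceil$. The union of the sets in a group is a *bundle*, and $\mathcal B_N$ is the list of the $N$ bundles. To *buy* a bundle is to add its whole group to the solution. Bundles cost more than sets, but there are fewer of them, so choosing among them privately is more accurate.

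For $V\subseteq\mathcal U$ and a list of sets $\mathcal B$, define the fractional coverage

$$\phi_k(V,\mathcal B)=\max\Big\{\sum_{u\in V}\min\Big(1,\sum_{B\ni u}x_B\Big):\ x\in[0,1]^{\mathcal B},\ \sum_Bx_B\le k\Big\},$$

and let $\phi_k=\phi_k(\mathcal U,\mathcal S)$. We need three properties.

- **(P1)** This value is computable by linear programming, and it is at least the coverage of any $k$ sets. Thus $\phi_{\mathrm{OPT}}\ge\rho n$.
- **(P2)** Inserting an element raises it by an amount in $[0,1]$. Thus $\phi_k-\rho n$ has sensitivity at most $1$.
- **(P3)** $\phi_k(V,\mathcal B_N)\ge\phi_k(V,\mathcal S)$. To see this, give each bundle the total weight of its sets, capped at $1$.

### 2.1 Greedy on a Sample

Our basic step runs a randomized greedy algorithm on a sample of the uncovered elements.

> **Algorithm 1:** $\mathrm{Greedy}(V,\mathcal B,k,p)$
>
> 1. Form $X$ by keeping each element of $V$ independently with probability $p$.
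> 2. For $i=1,\dots,k$, pick $B_i\in\mathcal B$, giving each $B$ probability proportional to $2^{|(B\cap X)\setminus(B_1\cup\dots\cup B_{i-1})|}$. Repetitions are allowed.
> 3. Output $B_1,\dots,B_k$.

**Lemma 2.2.** Let $|\mathcal B|=N\ge k$ and $0<p\le1/2$. Algorithm 1 is $2p$-DP. For any $\eta\in(0,1]$ and $\lambda>0$, with probability $1-3e^{-\lambda}$ the number of elements of $V$ that it covers is at least

$$\Big(1-\frac1e-2\eta\Big)\phi_k(V,\mathcal B)-\frac{4H}{\eta p},\qquad\text{where }H=k\ln\frac{eN}k+\lambda.$$

*Proof.* We begin with privacy. Given $X$, the probability of an output sequence is a product of $k$ fractions whose numerators multiply to $2^{|X\cap\bigcup_iB_i|}$. Adding an element $u$ to $X$ at most doubles this number and decreases no denominator. So if an output has probability $P_0$ on $V$, its probability on $V\cup\{u\}$ is $(1-p)P_0+pP_1$ for some $P_1\in[0,2P_0]$. This is within a factor $e^{2p}$ of $P_0$.

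For utility, let $x$ attain $\phi=\phi_k(V,\mathcal B)$. By raising coordinates, we may assume $\sum_Bx_B=k$. Put $w_u=\min(1,\sum_{B\ni u}x_B)$ and $r=\sum_{u\in X}w_u$. Condition on $X$, and let $a_i$ be the number of sampled elements covered by the first $i$ picks.

At pick $i$, let $g_B$ be the number of uncovered sampled elements in $B$. Then $\sum_Bx_Bg_B\ge r-a_{i-1}$, and Jensen's inequality gives

$$\sum_B2^{g_B}\ge\sum_Bx_B2^{g_B}\ge k\,2^{(r-a_{i-1})/k}.$$

Define the shortfall $y_i=(r-a_{i-1})/k-(a_i-a_{i-1})$, and let $y_i^+=\max(y_i,0)$. Conditionally on the earlier picks,

$$\mathbb E[2^{y_i}]=\frac{N\,2^{(r-a_{i-1})/k}}{\sum_B2^{g_B}}\le\frac Nk,\qquad\text{so}\qquad\mathbb E[2^{y_i^+}]\le1+\frac Nk\le\frac{eN}k.$$

Multiplying over $i$ and applying Markov's inequality, we get $\sum_iy_i^+\le H/\ln2\le2H$ with probability $1-e^{-\lambda}$. Since $r-a_i=(1-1/k)(r-a_{i-1})+y_i$, this implies

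$$a_k\ge(1-1/e)r-2H.\tag{2}$$

It remains to pass from $X$ to $V$. We have $\mathbb E[e^{-\eta r}]\le e^{-\eta(1-\eta)p\phi}$, so with probability $1-e^{-\lambda}$,

$$r\ge(1-\eta)p\phi-\lambda/\eta.\tag{3}$$

For a fixed $A\subseteq V$, we have $\mathbb E[e^{\eta|X\cap A|}]\le e^{\eta(1+\eta)p|A|}$. There are at most $(eN/k)^k$ possibilities for the subset $A$ of $V$ covered by the output. By a union bound, with probability $1-e^{-\lambda}$,

$$a_k=|X\cap A|\le(1+\eta)p|A|+H/\eta.\tag{4}$$

Together, (2)–(4) give $(1+\eta)p|A|\ge(1-1/e)(1-\eta)p\phi-4H/\eta$. The claim follows from $\frac{1-\eta}{1+\eta}\ge1-2\eta$. ∎

### 2.2 Meeting the Covering Requirement

Suppose that a solution is almost a $\rho$-cover but falls short. It then leaves more than $q$ elements uncovered, so an average bundle of $\mathcal B_b$ contains at least $q/b$ of them. One private choice can therefore close the gap. Below, $\hat q>0$ is an estimate of $q$.

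> **Algorithm 2:** $\mathrm{Repair}(F,\hat q,D)$
>
> 1. Let $b=\min\{m,\max\{1,\lfloor\hat q/(2D)\rfloor\}\}$.
> 2. Choose a bundle of $\mathcal B_b$ by Lemma 1.3, scoring each bundle by the number of its elements that $F$ leaves uncovered.
> 3. Buy this bundle and output the enlarged $F$.

**Lemma 2.3.** For fixed arguments, Algorithm 2 is $\epsilon$-DP and adds at most $1+4mD/\hat q$ sets. If $q\ge\hat q/2$ and $F$ covers at least $\rho n-D+\ell/\epsilon$ elements, then the output is a $\rho$-cover with probability $1-\beta$.

*Proof.* Privacy follows from Lemma 1.3. Either $b=m$ or $b\ge\hat q/(4D)$, which gives the size bound. If $b=1$ or $F$ is already a $\rho$-cover, then the output is a $\rho$-cover. Otherwise, more than $q$ elements are uncovered and each lies in some bundle. The average score is thus at least $q/b\ge D$. By Lemma 1.3, the chosen bundle covers at least $D-\ell/\epsilon$ new elements with probability $1-\beta$. ∎

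Repair costs about $m/q$ sets per missing element, so we first make the gap small by running Algorithm 1 repeatedly. Each round shrinks the gap by a factor close to $e$, including the part caused by errors in earlier rounds. Early rounds can therefore use less of the privacy budget and choose among more bundles. Let $C=10^5$.

> **Algorithm 3:** $\mathrm{Cover}(\hat q,N,k)$, for $1\le k\le N\le m$
>
> 1. Let $\Lambda=k\ln(eN/k)+\ell$, $\ J=1+\big\lceil\ln^+\frac{\rho m}{(1-\rho)k}\big\rceil$, and $F=\emptyset$.
> 2. For $j=J,J-1,\dots,1$:
>    - Let $N_j=\min\{m,2^jN\}$ and $p_j=\frac\epsilon8(4/5)^j$.
>    - Let $V$ be the set of elements that $F$ leaves uncovered.
>    - Buy the bundles returned by $\mathrm{Greedy}(V,\mathcal B_{N_j},k,p_j)$.
> 3. Output $\mathrm{Repair}(F,\hat q,D)$, where $D=2\hat qk/m+(C+33)\Lambda/\epsilon$.

**Lemma 2.4.** With probability $1-\beta$, Step 2 covers at least $(1-e^{1-J})\phi_k-C\Lambda/\epsilon$ elements.

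*Proof.* In round $j$, apply Lemma 2.2 conditionally on the earlier rounds, with $\eta_j=(4/5)^j/24$ and $\lambda_j=\ell+2j$. The total failure probability is at most $3\beta\sum_{j\ge1}e^{-2j}<\beta$. The value of $H$ in round $j$ is at most $\Lambda+jk+2j\le4j\Lambda$. Hence the additive error in that round is at most

$$E_j=\frac{16j\Lambda}{\eta_jp_j}=3072\,j\Big(\frac{25}{16}\Big)^j\frac\Lambda\epsilon.$$

Let $r_j$ be the positive part of $\phi_k$ minus the number of elements covered before round $j$. Let $r_0$ be the same quantity after the last round. By (P2) and (P3), in round $j$ we have $\phi_k(V,\mathcal B_{N_j})\ge r_j$. Therefore

$$r_{j-1}\le(1/e+2\eta_j)r_j+E_j.$$

Since $\sum_i\eta_i\le1/6$, we have $\prod_{i=1}^j(1/e+2\eta_i)\le e^{-j}e^{2e/6}\le e^{1-j}$. Unrolling the recurrence from $r_J=\phi_k$ gives

$$r_0\le e^{1-J}\phi_k+3072e^2\,\frac\Lambda\epsilon\sum_{j\ge1}j\Big(\frac{25}{16e}\Big)^j.$$

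The series is less than $4$, so the last term is at most $C\Lambda/\epsilon$. ∎

**Lemma 2.5.** For fixed arguments, Algorithm 3 is $2\epsilon$-DP. Suppose that $\hat q/2\le q\le2\hat q$ and $\phi_k\ge\rho n-32\Lambda/\epsilon$. Then the output is a $\rho$-cover with probability $1-2\beta$, and its size is at most

$$k\ln^+\frac{\rho m}{(1-\rho)k}+\frac{km}N+O\Big(k+\frac{m\Lambda}{\epsilon q}\Big).$$

*Proof.* Given the earlier outputs, neighboring instances yield sets $V$ that are equal or differ in one element. So Step 2 has privacy cost $\sum_j2p_j\le\epsilon$. Step 3 has privacy cost $\epsilon$.

The choice of $J$ ensures that $e^{1-J}\rho n\le qk/m$. On the event of Lemma 2.4, the coverage after Step 2 is therefore at least

$$\rho n-\frac{qk}m-\frac{(C+32)\Lambda}\epsilon\ \ge\ \rho n-D+\frac\ell\epsilon,$$

and Lemma 2.3 applies. Step 2 buys at most $k\sum_j\lceil m/N_j\rceil\le k\sum_j\big(1+\frac m{2^jN}\big)\le kJ+km/N$ sets. Step 3 buys at most $1+8k+O(m\Lambda/(\epsilon q))$ sets. ∎

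### 2.3 The Full Algorithm

It remains to choose the arguments of Algorithm 3 privately. Because $\phi_k-\rho n$ has low sensitivity, we can find a suitable $k$ without running the greedy algorithm for each guess.

> **Algorithm 4:** Private Partial Set Cover
>
> 1. Let $\hat q=(1-\rho)(n+\mathrm{Lap}(1/\epsilon))$. If $\epsilon\hat q<2\ell$, output $[m]$ and stop.
> 2. Let $N=\min\{m,\lceil\epsilon\hat q\rceil\}$. Apply Lemma 1.2 to the queries $\phi_1-\rho n,\dots,\phi_N-\rho n$. If it returns $\bot$, output $[m]$ and stop.
> 3. Let $k$ be the returned index, and output $\mathrm{Cover}(\hat q,N,k)$.

**Theorem 2.6.** For every set system and all $\rho\in(0,1)$, $\epsilon\in(0,1]$ and $\beta\in(0,1/2]$:

- Algorithm 4 is $4\epsilon$-DP and runs in polynomial time.
- With probability at least $1-4\beta$, it outputs a $\rho$-cover of size at most
$$\mathrm{OPT}\cdot\ln^+\frac{\rho m}{(1-\rho)\mathrm{OPT}}+O\big(\mathrm{OPT}+\Psi(\mathrm{OPT})\big).$$

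*Proof.* The three steps have privacy costs $\epsilon$, $\epsilon$ and $2\epsilon$, by the Laplace mechanism, (P2) and Lemma 2.5. The algorithm solves at most $m$ linear programs and calls Algorithm 1 at most $2+\ln\frac m{1-\rho}$ times.

For utility, assume that $|\hat q-q|\le\ell/\epsilon$ and that the guarantees of Lemma 1.2 hold. Each assumption fails with probability at most $\beta$.

If the algorithm stops in Step 1, then $\epsilon q<3\ell$. Hence $m\le3\Psi(\mathrm{OPT})$ and the bound holds. Otherwise, $\hat q/2\le q\le2\hat q$ and $N\le4M$.

If it stops in Step 2, then $\mathrm{OPT}>N$ by (P1). This forces $N<m$, so $\mathrm{OPT}>\epsilon\hat q\ge\epsilon q/2$. Hence $m\le2\Psi(\mathrm{OPT})$ and the bound holds again.

In the remaining case, $k\le\mathrm{OPT}$ and $\phi_k\ge\rho n-16\ln(2N/\beta)/\epsilon$. The function $k\ln(eN/k)$ increases on $[1,N]$, so $\ln(2N/\beta)\le\Lambda$, and Lemma 2.5 applies. The terms in its size bound satisfy

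$$\frac{km}N\le k+\frac{km}{\epsilon\hat q}\le k+2\Psi(k),\qquad\frac{m\Lambda}{\epsilon q}\le4\Psi(k),\qquad\Psi(k)\le\Psi(\mathrm{OPT}).$$

Finally, since $k\ln(\mathrm{OPT}/k)\le\mathrm{OPT}$, every $A>0$ satisfies $k\ln^+(A/k)\le\mathrm{OPT}\ln^+(A/\mathrm{OPT})+\mathrm{OPT}$. ∎

**Remark 1.** Running the algorithm with $\epsilon/4$ and $\beta/4$ changes $\Psi$ by a constant factor and gives the statement in the introduction. For $\beta=1/m$, the ratio is at most

$$\ln^+\frac{\rho m}{1-\rho}+O\Big(1+\frac mn\cdot\frac{\log m}{\epsilon(1-\rho)}\Big).$$

Both ratios stated in the abstract follow from this bound.

The logarithmic first term comes from the requirement of polynomial time, as the next result shows.

**Theorem 2.7.** There is an $\epsilon$-DP algorithm, running in exponential time, that with probability $1-\beta$ outputs a $\rho$-cover of size at most $\mathrm{OPT}+1+O(\Psi(\mathrm{OPT}))$.

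*Proof.* In Algorithm 4, replace $\phi_k$ by the largest number of elements that $k$ sets can cover. This quantity also satisfies (P2), and it is at least $\rho n$ at $k=\mathrm{OPT}$. In place of Step 3, buy a $k$-subset of $\mathcal B_N$ chosen by Lemma 1.3, with coverage as the score. Then call Repair with $D=18\Lambda/\epsilon$, where $\Lambda=k\ln(eN/k)+\ell$. The total privacy cost is $4\epsilon$.

The two early stops are handled as before. If neither occurs, then $k\le\mathrm{OPT}$ and some $k$ bundles cover at least $\rho n-16\Lambda/\epsilon$ elements. Since $\ln\binom Nk+\ell\le\Lambda$, the chosen bundles cover at least $\rho n-17\Lambda/\epsilon$ elements with probability $1-\beta$. So Lemma 2.3 applies.

The chosen bundles contain $k$ sets if $N=m$, and at most $k+km/(\epsilon\hat q)\le k+2\Psi(k)$ sets otherwise. Repair adds $1+O(\Psi(k))$ sets. Rescaling $\epsilon$ and $\beta$ finishes the proof. ∎

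## 3 An Application to Facility Location

Li et al. [2023] applied their algorithm to the following problem, called MobileVaccClinic with outliers.

**Definition 3.1.** We are given a public metric space $\mathcal C$ of $m$ locations, a public budget $k\in[m]$, and a private set of $n$ people. Each person visits a nonempty subset of $\mathcal C$. A set of facilities $F\subseteq\mathcal C$ *serves* a person within radius $R$ if that person visits a location at distance at most $R$ from $F$. Let $R^*$ be the least radius within which $k$ facilities can serve at least $\rho n$ people.

For fixed $\rho$ and $m=O(n)$, in a metric of diameter $1$, they obtain radius $R^*+\gamma$ with $O(k\log^2m\,\log(1/\gamma)\log(1/\delta)/\epsilon)$ facilities. Their binary search divides the privacy budget among the radii it tries. We instead select the radius first and construct only one cover.

**Theorem 3.2.** There is a polynomial-time $\epsilon$-DP algorithm that, with probability $1-\beta$, serves at least $\rho n$ people within radius $R^*$ and opens at most

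$$k\ln^+\frac{\rho m}{(1-\rho)k}+O\Big(k+\frac m{\epsilon q}\Big(k\ln\frac{em}k+\ln\frac1\beta\Big)\Big)$$

facilities.

*Proof.* For $R\ge0$, let $\mathcal S_R$ list, for each location, the people it serves within radius $R$. These sets cover the set $\mathcal U$ of all people.

Run Step 1 of Algorithm 4. Next, apply Lemma 1.2 to the queries $\phi_k(\mathcal U,\mathcal S_R)-\rho n$, where $R$ ranges in increasing order over the at most $m^2$ distances in $\mathcal C$, including $0$. If it returns $R$, run $\mathrm{Cover}(\hat q,m,k)$ on $\mathcal S_R$. If it returns $\bot$, open every location. This is $4\epsilon$-DP.

A stop in Step 1 serves everyone within radius $0$, and its cost is bounded as in Theorem 2.6. Otherwise, note that the query at $R^*$ is nonnegative. With probability $1-\beta$, we therefore obtain $R\le R^*$ with

$$\phi_k(\mathcal U,\mathcal S_R)\ge\rho n-16\ln(2m^2/\beta)/\epsilon\ge\rho n-32\Lambda/\epsilon,$$

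where $\Lambda=k\ln(em/k)+\ell$. Apply Lemma 2.5 with $N=m$, and rescale $\epsilon$ and $\beta$. ∎

## 4 Lower Bounds

We now show that the term $\Psi$ is necessary, regardless of running time. In our hard instances, $k$ sets are slightly better than the others. A private algorithm misses most of them, and it recovers only about $q/m$ elements for each extra set that it buys.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1]$, $\beta\in(0,1/8]$ and $\rho\in(0,1)$. Let $k,m,n$ be integers with $1\le k\le c\rho\min\{m,n\}$, and let $\delta\le\min\{1/n,c\epsilon\beta\}$. Suppose that an $(\epsilon,\delta)$-DP algorithm $\mathcal A$ outputs a $\rho$-cover with probability at least $1-\beta$ on every instance with $n$ elements and $m$ sets. Then on some such instance with $\mathrm{OPT}\le k$, it outputs more than

$$k+c\min\{\rho m,\Psi(k)\}$$

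sets with probability greater than $1/2$.

*Proof.* Throughout, $c$ is a sufficiently small constant. Put $\Delta=c\min\{\rho m,\Psi(k)\}$. Suppose that, on every such instance with $\mathrm{OPT}\le k$, the output has size at most $k+\Delta$ with probability at least $1/2$. Let $\mathcal A'$ run $\mathcal A$ and replace any larger output by $\emptyset$. Then $\mathcal A'$ is also $(\epsilon,\delta)$-DP. Define

$$t=\lceil\rho n\rceil,\qquad L=\ln\Big(e+\frac Mk\Big),\qquad\theta=\frac{k+\Delta}m\le2c,\qquad h=\Big\lceil40\Big(1+\frac{\Delta q}{mk}\Big)\Big\rceil.$$

The two upper bounds on $\Delta$ give

$$kh\le81c\rho n,\qquad\epsilon h\le41+40c(L+\ell/k).\tag{5}$$

Write $n-t=d(m-k)+z$ with integers $d\ge0$ and $0\le z<m-k$. Then $d\le2q/m$ and $z\le\min\{m,q\}$.

*The instance.* For $s\in\{0,2h\}$, construct a random instance $I$ from four kinds of elements.

- Every set receives $d$ *background* elements, which lie in that set alone.
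- A uniformly random $k$-tuple of distinct sets is *planted*. Each planted set receives $s$ *bonus* elements, which lie in that set alone.
- Each of $z$ *stray* elements is placed in one set, chosen uniformly and independently.
- There are $t-k(d+s)$ *core* elements, which lie in every set.

We have $kd\le2c\rho n$, so by (5) there are at least $kh$ core elements. The total number of elements is $n$. The planted sets cover at least $t$ of them, so $\mathrm{OPT}\le k$.

Let $F=\mathcal A'(I)$. Let $P$ be the number of planted sets in $F$, and let $Y$ be the number of strays that $F$ covers. The number of elements covered by $F$ is at most

$$t-k(d+s)+d(k+\Delta)+sP+Y=t+d\Delta+Y-s(k-P).\tag{6}$$

*Background elements and strays contribute little.* If one stray is deleted, the remaining instance is independent of its location. The output of $\mathcal A'$ on that instance contains this location with probability at most $\theta$. By privacy,

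$$\mathbb E[Y]\le z(e^\epsilon\theta+\delta)\le3k+3\Delta q/m+1.$$

Thus $\mathbb E[d\Delta+Y]\le5(k+\Delta q/m)\le kh/8$. Let $\mathcal E$ be the event that the output of $\mathcal A$ has size at most $k+\Delta$ and $d\Delta+Y<kh$. By Markov's inequality, $\Pr[\mathcal E]\ge1/2-1/8=3/8$. We now split according to which term of $\Psi(k)$ dominates.

*Case 1: $\ell<1000kL$.* Take $s=2h$. Delete the bonus elements of one planted set. Given the other planted sets and the remaining instance, this set is uniform among $m-k+1$ possibilities. So $\mathcal A'$, run on the remaining instance, outputs it with probability at most $2\theta$. By (1),

$$\mathbb E[P]\le ke^{\epsilon s}\xi,\qquad\text{where }\xi=2\theta+\delta/\epsilon.$$

We bound $\xi$ in two ways. First, $\xi\le5c$. Second, we have

$$\frac km\le\frac kM,\qquad\frac\Delta m\le\frac{1001ckL}{\epsilon q}\le\frac{kL}M,\qquad\frac\delta\epsilon\le\frac1{\epsilon n}\le\frac1M,$$

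so $\xi\le5kL/M$. If $M\ge k$, then $e^L\le4M/k$, and hence $\xi\le20Le^{-L}\le20e^{-L/2}$. If $M<k$, then $L<2$, and $\xi\le20e^{-L/2}$ holds trivially. Taking the geometric mean of the two bounds gives $\xi\le10\sqrt c\,e^{-L/4}$.

By (5), $\epsilon s\le82+L/4$. Therefore $\mathbb E[P]\le10e^{82}\sqrt c\,k\le k/16$, and $\Pr[P>k/2]\le1/8$. With probability at least $1/4$, both $\mathcal E$ and $P\le k/2$ hold. In that event, (6) shows that the output of $\mathcal A$ covers fewer than $t$ elements, so it is not a $\rho$-cover. This contradicts $\beta\le1/8$.

*Case 2: $\ell\ge1000kL$.* Take $s=0$, and choose $j\in[m]$ uniformly and independently. With probability at least $3/8-\theta\ge1/4$, the event $\mathcal E$ holds and $j\notin F$. Fix $I$ and $j$ for which this remains true over the randomness of $\mathcal A$.

Form $I'$ by deleting $kh$ core elements and inserting $kh$ elements that lie only in $S_j$. This instance also has $n$ elements. Repeating the count (6) with the smaller core shows that every output in the above event covers fewer than $t$ elements of $I'$. Such outputs therefore have total probability at most $\beta$ under $\mathcal A(I')$.

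The instances $I$ and $I'$ differ by $2kh$ insertions and deletions. By (5), $2\epsilon kh\le82k+80c(kL+\ell)\le\ell/2$. Now (1) gives

$$\frac14\le e^{\ell/2}(\beta+\delta/\epsilon)\le2e^{-\ell/2},$$

which is false because $\ell\ge1000$. ∎

**Remark 2.** Take $k=1$, $m=n$ and $\beta=1/m$, with $m$ sufficiently large. For $\delta\le c\epsilon/m$, Theorem 4.1 forces ratio $\Omega\big(\min\big\{\rho m,\frac{\log m}{\epsilon(1-\rho)}\big\}\big)$. Thus our ratio is optimal in the setting of Li et al. For fixed $\rho$ and $\epsilon$, taking $m=n^2$ instead forces a ratio that is polynomial in the size of the instance.

**Remark 3.** When $\beta=1/8$, only Case 1 arises, and it uses the correctness of $\mathcal A$ only on instances with $\mathrm{OPT}\le k$. View the sets as distinct locations and the elements as people. These instances then have $R^*=0$. So the lower bound for $\beta=1/8$ also applies to any private algorithm for Definition 3.1 that approximates $R^*$ within a finite factor with probability $7/8$.

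Finally, we consider the logarithmic term in Theorem 2.6. Building on Feige [1998], Chlebík and Chlebíková [2008] proved that, for any constant $\eta>0$, Dominating Set on $v$-vertex graphs has no polynomial-time $(1-\eta)\ln v$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(v^{O(\log\log v)})$. For randomized algorithms, the same reduction gives this conclusion with BPTIME in place of DTIME.

**Lemma 4.2.** Fix a rational $\rho\in(0,1)$ and a constant $\alpha>0$. A polynomial-time $\alpha\ln m$-approximation for Partial Set Cover on instances with $n=\Theta(m^2)$ gives a polynomial-time $(\alpha\ln v+O(1))$-approximation for Dominating Set.

*Proof.* Write $\rho=a/b$. Given a graph, create $av$ elements for each vertex. For each closed neighborhood, create a set containing the elements of its vertices. Add $(b-a)v$ padding sets, each consisting of $v$ new elements. Then $n=bv^2$, $m=(b-a+1)v$ and $\rho n=av^2$.

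A dominating set gives a $\rho$-cover of the same size. Conversely, a $\rho$-cover with $y$ padding sets leaves at most $y/a$ vertices undominated. Replacing the padding sets by these vertices gives a dominating set that is no larger. Since $\ln m=\ln v+O(1)$, the claim follows. ∎

On these instances, for fixed $\epsilon$ and $\beta=1/m$, Theorem 2.6 gives ratio $\ln m+O(1)$. Under the assumption above, its leading constant cannot be improved, even by a non-private algorithm.

## 5 Discussion

For $\rho$ bounded away from $0$, and in the range of Theorem 4.1, publishing a partial cover privately costs $\Theta(1+\min\{m,\Psi(k)\})$ additional sets in the worst case over instances with $\mathrm{OPT}\le k$. Pure DP already attains this bound. A polynomial-time algorithm pays it on top of the logarithmic factor that is needed without privacy. Several questions remain.

- Our lower bound assumes $\delta\le\min\{1/n,c\epsilon\beta\}$. What is the optimal cost for larger $\delta$?
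- Our upper and lower bounds can differ when $\rho=o(1)$ and $\Psi(k)>\rho m$. What is the right bound in this range?
- Geometric set systems often admit non-private ratios below $\ln m$. Can these ratios be attained privately in polynomial time with only $O(1+\Psi(\mathrm{OPT}))$ additional sets?
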